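\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Nref}{\widetilde N_{k+1}}
\newcommand{\Ntr}{N_{k+1}^t}
\newcommand{\pred}{\mathrm{Pred}_k}
\newcommand{\ared}{\mathrm{Ared}_k}
\newcommand{\hit}{\mathcal K_\epsilon}
\newcommand{\de}{\delta_\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{A short proof of the expected complexity bound for a stochastic trust-region method with inexact restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary, self-contained proof of the bound of Bellavia, Kreji\'c, Morini and Rebegoldi on the expected number of iterations of their stochastic trust-region method with inexact restoration. A piecewise linear function of the logarithm of the radius is added to a multiple of the merit function. Until the gradient is small, the sum loses a fixed amount in expectation at each iteration, and the bound follows by telescoping. Neither renewal theory nor summability of the squared radii is needed. We obtain a sharper estimate than the original one, which follows with its exact constant, and we do not require the maximum radius or the threshold radius to lie on a geometric grid.
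\end{abstract}

{\small
\noindent\textbf{Keywords}: finite sums, inexact restoration, trust-region methods, expected complexity, drift analysis.

\noindent\textbf{AMS subject classifications}: 65K05, 90C26, 90C15.
}

\section{Introduction}
This note concerns the problem
\begin{equation}\label{problem}
\min_{x\in\mathbb R^n} f_N(x)=\frac1N\sum_{i=1}^N\phi_i(x),
\end{equation}
with smooth and possibly nonconvex terms $\phi_i$. When $N$ is large, one works with the cheaper averages
\[
f_M(x)=\frac1M\sum_{i\in I_M}\phi_i(x),\qquad I_M\subseteq\{1,\dots,N\},\quad |I_M|=M,
\]
and has to decide how the sample size $M$ should evolve.

One answer is to regard $M=N$ as a constraint and treat it by Inexact Restoration \cite{MP}, as in the trust-region method of \cite{BKM}. Bellavia, Kreji\'c, Morini and Rebegoldi \cite{BKMR} combined this idea with random models \cite{BSV,CMS} in the algorithm SIRTR. Their main result \cite[Theorem 3.13]{BKMR} is an explicit $\mathcal O(\epsilon^{-2})$ bound on the expectation of
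\[
\hit=\inf\{k\ge0:\ \|\nabla f_N(x_k)\|\le\epsilon\},
\]
where $x_k$ are the iterates and $\|\cdot\|$ is the Euclidean norm. We derive this bound from a single one-step inequality.

Section 2 reviews the known arguments and explains how ours differs. Section 3 states the algorithm and contains the whole proof, and Section 4 concludes.

\section{Complexity bounds with random models}
The bound of \cite{BKMR} reads
\begin{equation}\label{target}
\E[\hit]\le\frac{p}{2p-1}\cdot\frac{\Phi_0\,\xi^2}{\sigma\epsilon^2}+1 .
\end{equation}
Here $p>1/2$ is the probability that the gradient estimates of an iteration are accurate. Before time $\hit$, such an iteration is successful if its radius $\delta_k$ is at most $\de=\epsilon/\xi$. The constants $\Phi_0$ and $\sigma$ are recalled in Corollary \ref{cor}.

Beyond the basic estimates on one iteration, the original proof has two parts. First, a convex combination $\Phi_k$ of a shifted merit function and of $\delta_k^2$ is tuned so that $\Phi_{k+1}\le\Phi_k-\sigma\delta_k^2$. Second, the process is shown to satisfy the hypotheses of the stopping time theorem of Blanchet, Cartis, Menickelly and Scheinberg \cite{BCMS}. That theorem rests on a coupling with a birth--death chain, the mean return time of this chain, a supermartingale bound on the number of returns, and Wald's identity for possibly infinite stopping times. The later paper \cite{MR} takes the same route.

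Renewal theory can be replaced by counting iterations of different types. Gratton, Royer, Vicente and Zhang \cite{GRVZ} obtain high-probability bounds in this way from the summability of $\delta_k^2$. The closest result in expectation is the recent one of Dzahini, Shashaani and Cartis \cite[Theorem 2.1]{DSC}. Their count is short, but it takes a bound on $\E[\sum_k\delta_k^2]$ as input, so the first part above remains. With the input $\Phi_0/\sigma$, its leading term is twice that of \eqref{target}. Cartis and Scheinberg \cite[Theorem 2.1]{CS} work, as we do, from a monotone measure of progress and without summability. They relate several classes of iterations to each other and arrive at a factor $(2p-1)^{-2}$, which does not yield \eqref{target}.

\subsection{Our contribution}
We replace both parts of the original proof by one potential, defined in \eqref{potential}. It penalizes the distance of $\log\delta_k$ from $\log\de$ on either side. Thus shrinking a large radius and enlarging a small one both count as progress, and the expected decrease is bounded below by a constant, whatever the radius. There is then no need to know how often the radius is large, which is the question that the renewal and counting arguments answer. The only probabilistic tool left is conditional expectation.

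The technique is borrowed from the analysis of evolutionary algorithms. The final summation is the additive drift argument of He and Yao \cite{HY}. Akimoto, Auger and Glasmachers \cite{AAG} used a two-sided logarithmic penalty on the step size to study an evolution strategy on the sphere function. What we add is a potential of this kind for SIRTR, with weights that give \eqref{target} without loss. The three preparatory lemmas condense estimates from \cite[Section 3]{BKMR}, the first of which goes back to \cite{BKM}. We prove them in full, and no result from the literature is assumed.

\section{The Algorithm}
Violation of the constraint $M=N$ is measured by a function $h$.

\begin{assumption}\label{ass:h}
The function $h:\{1,\dots,N\}\to\mathbb R$ is decreasing, $h(N)=0$, and $0<\underline h\le h(M)\le\overline h$ for $M<N$.
\end{assumption}

The merit function is $\Psi(x,M,\theta)=\theta f_M(x)+(1-\theta)h(M)$. As in \cite{BKMR}, a sample size also stands for the sample attached to it. In particular, $f_{N_k}$ is the average over the most recently accepted sample. Iteration $k$ selects a reference size $\Nref$, a trial size $\Ntr$, a model $m_k$ and a step $s_k$. With $d_k=h(N_k)-h(\Nref)$, its predicted and actual reductions are
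\begin{align*}
\pred(\theta)&=\theta\bigl(f_{N_k}(x_k)-m_k(s_k)\bigr)+(1-\theta)d_k,\\
\ared(\theta)&=\Psi(x_k,N_k,\theta)-\Psi(x_k+s_k,\Ntr,\theta).
\end{align*}
We omit the argument when $\theta=\theta_{k+1}$.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
\textbf{Algorithm 3.1: SIRTR \cite{BKMR}}

\smallskip
Fix $x_0\in\mathbb R^n$, a sample of size $N_0$, $\theta_0,r,\eta_1\in(0,1)$, $0<\delta_0\le\delta_{\max}$, $\gamma>1$ and $\mu,\eta_2>0$. For $k=0,1,\dots$
\begin{enumerate}
\item If $k=0$ or iteration $k-1$ was successful, pick $\Nref$ with
\begin{equation}\label{restore}
N_k\le\Nref\le N,\qquad h(\Nref)\le r\,h(N_k).
\end{equation}
Otherwise keep $\Nref=\widetilde N_k$.
\item If $N_k=N$, let $\Ntr=N$. Otherwise pick $\Ntr$ with $h(\Ntr)-h(\Nref)\le\mu\delta_k^2$.
\item Draw a sample of size $\Ntr$ and a subsampled gradient $g_k$ at $x_k$. Let $s_k=-\delta_kg_k/\|g_k\|$ ($s_k=0$ if $g_k=0$) and $m_k(s)=f_{\Ntr}(x_k)+g_k^Ts$.
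\item If $\pred(\theta_k)\ge\eta_1d_k$, keep $\theta_{k+1}=\theta_k$. Otherwise let $\theta_{k+1}=(1-\eta_1)d_k/b_k$, where $b_k=m_k(s_k)-f_{N_k}(x_k)+d_k$.
\item The iteration is \emph{successful} if $\ared\ge\eta_1\pred$ and $\|g_k\|\ge\eta_2\delta_k$. Let
\[
(x_{k+1},N_{k+1},\delta_{k+1})=
\begin{cases}
(x_k+s_k,\ \Ntr,\ \min\{\gamma\delta_k,\delta_{\max}\})&\text{if it is successful},\\
(x_k,\ N_k,\ \delta_k/\gamma)&\text{otherwise}.
\end{cases}
\]
\end{enumerate}}}
\end{center}

An unsuccessful iteration passes on both sizes in \eqref{restore} unchanged. Hence \eqref{restore} holds for every $k$.

\subsection{On the penalty parameter and the merit function}
The two lemmas of this subsection hold for every realization of the algorithm.

\begin{assumption}\label{ass:f}
The functions $\phi_i$ are continuously differentiable, and the iterates lie in a set on which $|f_M|\le\kappa_\phi$ for every sample.
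\end{assumption}

We set
\begin{equation}\label{constants}
a=\eta_1(1-r)\underline h,\qquad
\underline\theta=\min\left\{\theta_0,\ \frac{(1-\eta_1)(1-r)\underline h}{2\kappa_\phi+\overline h}\right\}.
\end{equation}

\begin{lemma}\label{lem:theta}
Under Assumptions \ref{ass:h}--\ref{ass:f}, for all $k$ we have $\underline\theta\le\theta_{k+1}\le\theta_k$ and
\begin{equation}\label{pred}
\pred=\theta_{k+1}\delta_k\|g_k\|\quad\text{if }N_k=N,\qquad\qquad \pred\ge a\quad\text{if }N_k<N.
\end{equation}
\end{lemma}

\begin{proof}
Suppose inductively that $\theta_k\ge\underline\theta$. Since $\pred(\theta)=d_k-\theta b_k$, the test in Step 4 reads $\theta_kb_k\le(1-\eta_1)d_k$. If $N_k=N$, then $d_k=0$ and $b_k=-\delta_k\|g_k\|$, so the test is passed and the claims follow.

If $N_k<N$, then $d_k\ge(1-r)\underline h$ by \eqref{restore}, and $b_k\le2\kappa_\phi+\overline h$. When the test fails, $b_k>0$, and $\theta_{k+1}=(1-\eta_1)d_k/b_k$ lies in $[\underline\theta,\theta_k)$ and meets the test with equality. Whether or not it fails, $\pred\ge\eta_1d_k\ge a$.
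\end{proof}

Let $\Sigma$ be any constant such that $f_{N_k}(x_k)-h(N_k)+\Sigma\ge0$ always holds, for instance $\Sigma=\kappa_\phi+\overline h$. The shifted merit function is
\begin{equation}\label{V}
V_k=\Psi(x_k,N_k,\theta_k)+\theta_k\Sigma=h(N_k)+\theta_k\bigl(f_{N_k}(x_k)-h(N_k)+\Sigma\bigr)\ge0 .
\end{equation}

\begin{lemma}\label{lem:V}
Under Assumptions \ref{ass:h}--\ref{ass:f}, the sequence $\{V_k\}$ is nonincreasing, and at a successful iteration
\begin{equation}\label{decrease}
V_k-V_{k+1}\ge\eta_1\min\{a,\ \underline\theta\,\delta_k\|g_k\|\}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{V} and $\theta_{k+1}\le\theta_k$, we have $V_k\ge\Psi(x_k,N_k,\theta_{k+1})+\theta_{k+1}\Sigma$. The right-hand side equals $V_{k+1}$ at an unsuccessful iteration and $V_{k+1}+\ared$ at a successful one. In the latter case $\ared\ge\eta_1\pred$, and Lemma \ref{lem:theta} gives \eqref{decrease}.
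\end{proof}

\subsection{Complexity analysis}
Fix $\nu>0$. Iteration $k$ is called \emph{true} if
\begin{equation}\label{true}
\|g_k-\nabla f_N(x_k)\|\le\nu\delta_k\qquad\text{and}\qquad
\|\nabla f_{\Ntr}(x_k)-\nabla f_N(x_k)\|\le\nu\delta_k ,
\end{equation}
and \emph{false} otherwise. We write $\PP_{k-1}$ and $\E_{k-1}$ for probability and expectation given everything that happened before iteration $k$. This history determines $x_k$, $\delta_k$, $V_k$ and the event $\{\hit>k\}$.

\begin{assumption}\label{ass:g}
Each $\nabla\phi_i$ is Lipschitz continuous with constant $2L$, and $\|g_k\|\le g_{\max}$ for all $k$.
\end{assumption}

As in \cite{BKMR}, given $\epsilon>0$ we let $\de=\epsilon/\xi$, where $\xi$ is any number such that
\begin{equation}\label{xi}
\xi\ge2\max\left\{\nu,\ \eta_2,\ \eta_3,\ \frac{2\nu+L}{1-\eta_1}\right\},
\end{equation}
with
\[
\eta_3=\frac{C\,\delta_{\max}\,g_{\max}}{(1-\eta_1)a},\qquad C=\theta_0(2\nu+L)+(1-\underline\theta)\mu .
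\]

\begin{lemma}\label{lem:success}
Under Assumptions \ref{ass:h}--\ref{ass:g}, if iteration $k<\hit$ is true and $\delta_k\le\de$, then $\|g_k\|\ge\eta_2\de$ and the iteration is successful.
\end{lemma}

\begin{proof}
We have $\|g_k\|\ge\epsilon-\nu\de\ge\xi\de/2$. By \eqref{xi}, this gives
\[
\|g_k\|\ge\eta_2\de\ge\eta_2\delta_k,\qquad (2\nu+L)\delta_k\le(1-\eta_1)\|g_k\|,\qquad \eta_3\delta_k\le g_{\max}.
\]
It remains to show that $\pred-\ared\le(1-\eta_1)\pred$. By definition,
\[
\pred-\ared=\theta_{k+1}\bigl[f_{\Ntr}(x_k+s_k)-m_k(s_k)\bigr]+(1-\theta_{k+1})\bigl[h(\Ntr)-h(\Nref)\bigr].
\]
By Lipschitz continuity and \eqref{true}, the first bracket is at most
\[
(\nabla f_{\Ntr}(x_k)-g_k)^Ts_k+L\delta_k^2\le(2\nu+L)\delta_k^2 .
\]
If $N_k=N$, the second bracket vanishes, so $\pred-\ared\le(1-\eta_1)\theta_{k+1}\delta_k\|g_k\|$. If $N_k<N$, it is at most $\mu\delta_k^2$, so $\pred-\ared\le C\delta_k^2\le C\delta_{\max}g_{\max}/\eta_3=(1-\eta_1)a$. In both cases \eqref{pred} completes the proof.
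\end{proof}

We now come to the main estimate, in which
\[
c=\eta_1\min\{a/\delta_{\max}^2,\ \eta_2\underline\theta\}.
\]

\begin{theorem}\label{main}
Let Assumptions \ref{ass:h}--\ref{ass:g} hold and $\de<\delta_0$. Suppose that, for all $k$,
$\PP_{k-1}(\text{iteration $k$ is true})\ge p>1/2$. Then
\begin{equation}\label{bound}
\E[\hit]\le\frac{2p}{2p-1}\cdot\frac{\gamma V_0}{c\,\de^2}+\left\lceil\log_\gamma\frac{\delta_0}{\de}\right\rceil .
\end{equation}
\end{theorem}

\begin{proof}
Let $q=2p-1\in(0,1]$, $\omega=c\,\de^2/\gamma$ and $j_k=\lceil\log_\gamma(\delta_k/\de)\rceil$, so that $j_k\le0$ exactly when $\delta_k\le\de$. The potential is
\begin{equation}\label{potential}
R_k=(1+q)\frac{V_k}{\omega}+\max\{q\,j_k,\,-j_k\}\ \ge0 .
\end{equation}
An unsuccessful iteration lowers $j_k$ by $1$. A successful one raises it by $0$ or $1$, and by exactly $1$ if $j_k<0$, because then $\gamma\delta_k\le\de<\delta_{\max}$.

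Let $k<\hit$. The table gives upper bounds for the change in each term of \eqref{potential} during iteration $k$.
\[
\begin{array}{l|c|c|c}
&\text{first term}&\text{second term}&R_{k+1}-R_k\\ \hline
j_k>0,\ \text{unsuccessful}&0&-q&-q\\
j_k>0,\ \text{successful}&-(1+q)&q&-1\\ \hline
j_k=0,\ \text{true}&-(1+q)&q&-1\\
j_k<0,\ \text{true}&0&-1&-1\\
j_k\le0,\ \text{false}&0&1&1
\end{array}
\]
Indeed, the iterations in rows 3 and 4 are successful by Lemma \ref{lem:success}, so the bounds for the second term follow from the moves of $j_k$ just described. The first term never increases, by Lemma \ref{lem:V}. In rows 2 and 3 we have $\delta_k>\de/\gamma$, and also $\|g_k\|\ge\eta_2\de$, by Step 5 and by Lemma \ref{lem:success} respectively. There \eqref{decrease} gives $V_k-V_{k+1}\ge\eta_1\min\{a,\eta_2\underline\theta\de^2/\gamma\}\ge\omega$, as claimed.

If $j_k>0$, the potential therefore drops by at least $q$. If $j_k\le0$, it drops by at least $p-(1-p)=q$ in conditional expectation. Since $j_k$ is known before iteration $k$,
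\begin{equation}\label{drift}
\E_{k-1}[R_{k+1}]\le R_k-q\qquad\text{on }\{\hit>k\}.
\end{equation}
Put $u_k=\E[R_k\mathbf 1_{\{\hit>k\}}]\ge0$. From $R_{k+1}\ge0$ and \eqref{drift},
\[
u_{k+1}\le\E[R_{k+1}\mathbf 1_{\{\hit>k\}}]\le u_k-q\,\PP(\hit>k).
\]
Summing over $k$ gives $q\,\E[\hit]=q\sum_{k\ge0}\PP(\hit>k)\le u_0\le R_0$. As $j_0>0$, this is \eqref{bound}.
\end{proof}

The theorem of \cite{BKMR} follows by comparing constants.

\begin{corollary}\label{cor}
Let $v\in(0,1)$ satisfy $vc>(1-v)(\gamma^2-1)$, and set
\[
\Phi_0=vV_0+(1-v)\delta_0^2,\qquad
\sigma=\min\bigl\{(1-v)(1-\gamma^{-2}),\ vc-(1-v)(\gamma^2-1)\bigr\}.
\]
Under the hypotheses of Theorem \ref{main},
\[
\E[\hit]\le\frac{p}{2p-1}\cdot\frac{\Phi_0\,\xi^2}{\sigma\epsilon^2}+1 .
\]
\end{corollary}

\begin{proof}
Adding $\gamma^2\sigma\le(1-v)(\gamma^2-1)$ and $\sigma\le vc-(1-v)(\gamma^2-1)$ gives $2\gamma\sigma\le(1+\gamma^2)\sigma\le vc$. Together with $1-1/t\le\ln t\le t$, this yields
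\[
\frac{2\gamma V_0}{c\,\de^2}\le\frac{vV_0}{\sigma\de^2},\qquad\qquad
\log_\gamma\frac{\delta_0}{\de}=\frac{\ln(\delta_0^2/\de^2)}{\ln\gamma^2}
\le\frac{\delta_0^2/\de^2}{1-\gamma^{-2}}\le\frac{(1-v)\delta_0^2}{\sigma\de^2}.
\]
Insert these into \eqref{bound}, and use $\lceil t\rceil\le t+1$ and $p/(2p-1)\ge1$.
\end{proof}

\begin{remark}
Corollary \ref{cor} contains \cite[Theorem 3.13]{BKMR}. There the two events in \eqref{true} have conditional probabilities $\pi_1$ and $\pi_2$, and independence is assumed so that an iteration is true with conditional probability $p=\pi_1\pi_2>1/2$. The hypothesis $\delta_0>\delta^\dagger$ of that theorem gives $\de<\delta_0$, since $\delta^\dagger$ is the largest value of $\de$ allowed by \eqref{xi}. Our condition on $v$ is \cite[(3.36)]{BKMR}, and our $\Phi_0$ is the quantity called $\phi_0$ there. The further requirements that $\delta_{\max}/\delta_0$ and $\de/\delta_0$ be integer powers of $\gamma$ have not been used.

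We have made two small corrections to the printed constants. In \cite[(3.37)]{BKMR}, $\sigma$ appears as the minimum of three negative numbers $\chi_i$. The positive value intended is $\min_i(-\chi_i)$, which is our $\sigma$. Also, the formula for $\underline\theta$ in \cite[(3.21)]{BKMR} is a lower bound for $\theta_k$ only if it does not exceed $\theta_0$, and in that case it agrees with \eqref{constants}.
\end{remark}

\section{Conclusions}
The expected complexity of SIRTR follows from the one-step inequality \eqref{drift}. The weight $v$, the decrease of $\Phi_k$ and the long-run behaviour of the radii play no part in its proof. The resulting estimate \eqref{bound} implies the original bound for every admissible $v$, and the initial radius contributes to it only a logarithm in place of a term of order $\delta_0^2/\epsilon^2$.

\end{document}
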